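\documentclass{scrartcl}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{microtype}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\Alg}{\mathbf{A}}
\newcommand{\Sch}{\mathcal{S}}
\newcommand{\adom}{\mathsf{adom}}
\newcommand{\pre}{\mathsf{pre}}
\newcommand{\suf}{\mathsf{suf}}
\newcommand{\tp}{\mathsf{top}}
\newcommand{\Path}{\mathsf{Path}}
\newcommand{\Cyc}{\mathsf{Cyc}}
\newcommand{\up}{{\uparrow}}
\newcommand{\dn}{{\downarrow}}

\title{Extremal Fitting CQs Generalize Hardly Better than Memorization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A fitting algorithm for conjunctive queries (CQs) turns labeled data examples
into a CQ that agrees with the labels. Ten Cate, Funk, Jung and Lutz showed that
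an algorithm that returns most-general or most-specific fitting CQs cannot PAC
learn from polynomially many examples. We determine how many examples it needs.
For examples with at most $s$ facts over one binary and two unary relation
symbols, the answer is $2^{s\log s-2s\log\log s\pm O(s)}/\epsilon$ in both cases.
Up to the $O(s)$ term, this is the cost of memorizing the labels of all examples
of that size. The bound persists if the algorithm may choose between the two
extremes. For most-specific fittings, we obtain the corresponding tight bound for
every schema with a non-unary symbol and every fixed target without a full loop.
We also show that most-general fittings need exponentially many examples for a
fixed target with four atoms, and we characterize the Boolean targets over one
binary relation that they can learn from a polynomial sample. The proofs use
sparse homomorphism duals that store a lookup table, and the rigidity of powers
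of odd cycles.
\end{abstract}

\section{Introduction}

In query-by-example, a user describes a query by labeling data examples as
positive or negative, and a \emph{fitting algorithm} proposes a query that agrees
with these labels. For conjunctive queries (CQs) there are usually many
candidates. Two are singled out by query containment: the most-specific fitting
CQ and, if there is one, the most-general fitting CQ. The theory of these
\emph{extremal} fittings is developed in~\cite{extremal}.

The proposed query should also be correct on examples that the user has not
labeled. In the model of probably approximately correct (PAC)
learning~\cite{valiant}, one asks how many random examples guarantee error at
most $\epsilon$ with probability at least $1-\delta$. If the algorithm returns a
smallest fitting CQ, then polynomially many suffice~\cite{blumer,nonefficient}.
Ten Cate, Funk, Jung and Lutz proved that no polynomial suffices for extremal
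fittings, first for tree-shaped CQs~\cite{sat} and then for all
CQs~\cite{source}. Negative results of the same kind have since been obtained
for more expressive description logics~\cite{alc,expressive}.

The closest result to ours, and the strongest one for CQs that we know of, is
that of~\cite{source}. Its proofs use families of at most $2^n$ examples with
$\Theta(n)$ facts each. They thus give a lower bound of the form $2^{\Theta(s)}$,
where $s$ bounds the number of facts in an example. The most-specific case is
treated for one particular target, and the most-general case for targets that
grow with~$s$. This leaves open what the sample size of extremal fitting is, and
whether most-general fitting behaves well once the target is fixed.

We answer both questions. For $r\geq 2$, let
\[
  M_r(s)=\left(\frac{s^{\,r-1}}{(\log s)^r}\right)^{s}
        =2^{(r-1)s\log s-rs\log\log s}.
\]
Our results are as follows.
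\begin{enumerate}
\item Over a schema of maximum arity $r$, every fitting algorithm learns from
  $(2^{O(s)}M_r(s)+\ln\frac1\delta)/\epsilon$ examples, simply because there are
  only $2^{O(s)}M_r(s)$ examples to memorize (Theorem~\ref{thm:upper}).
\item Most-general fitting needs $2^{-O(s)}M_2(s)/\epsilon$ examples. This holds
  over the binary schema used in~\cite{source}, where it matches Point~1, and for
  a path-shaped target with $O(s\log s)$ atoms (Theorem~\ref{thm:general}).
\item Most-general fitting needs $2^{\Omega(s)}/\epsilon$ examples for the fixed
  Boolean target ``there is a directed walk of length four''. A Boolean target
  over one binary relation can be learned from a polynomial sample by some
  most-general fitting algorithm if and only if it maps homomorphically to the
  directed path of length three (Theorem~\ref{thm:fixed}).
\item Most-specific fitting needs $2^{-O(s)}M_r(s)/\epsilon$ examples, matching
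  Point~1. This holds for every schema of maximum arity $r\geq2$ and every fixed
  target without a full loop, that is, without a variable on which all relations
  of the schema hold (Theorem~\ref{thm:specific}).
\item The bound in Point~2 also holds for algorithms that decide, after seeing
  the sample, which extremal fitting to return (Theorem~\ref{thm:both}).
\end{enumerate}
Two gaps remain, both for most-general fittings. For $r\geq3$, Points~1 and~2
determine the exponent only up to a constant factor. For fixed targets, the
lower bounds of Theorem~\ref{thm:fixed} do not match Point~1.

\section{Preliminaries}

We follow the terminology of~\cite{source}. A \emph{schema} $\Sch$ is a finite
set of relation symbols of positive arity. An \emph{instance} $I$ is a finite set
of facts over $\Sch$, and $\adom(I)$ is the set of values in these facts. An
\emph{example} is a pair $(I,\mathbf a)$ with $\mathbf a$ a tuple over
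$\adom(I)$. Its \emph{arity} is the length of $\mathbf a$ and its \emph{size} is
$|I|$. We identify examples of arity~$0$ with instances, and we call the
distinguished value of a unary example its \emph{root}. We write
$(I,\mathbf a)\to(J,\mathbf b)$ if there is a \emph{homomorphism}, a map
$\adom(I)\to\adom(J)$ that preserves facts and sends $\mathbf a$ to $\mathbf b$.

A CQ $q(\mathbf x)$ is a conjunction of relational atoms without constants, in
which all variables outside $\mathbf x$ are existentially quantified. Reading
its atoms as facts gives an instance $I_q$ and an example $e_q=(I_q,\mathbf x)$.
Conversely, every example can be read as a CQ. An example $e$ is \emph{positive}
for $q$ if $e_q\to e$ and \emph{negative} otherwise. Containment $q\subseteq q'$
is equivalent to $e_{q'}\to e_q$. A CQ \emph{fits} a collection $E=(E^+,E^-)$ of
labeled examples if the members of $E^+$ are positive for it and those of $E^-$
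are negative. A \emph{fitting algorithm}, which may be randomized, returns a
fitting CQ whenever there is one.

We write $\uplus$ for disjoint union. The \emph{product}
$I_1\times\dots\times I_m$ has $m$-tuples as values and contains a fact if, for
every $i$, its projection to coordinate $i$ is in~$I_i$. The \emph{Gaifman graph}
of an instance joins two distinct values if they occur in a common fact. The
instance is \emph{connected} if this graph is. A \emph{full loop} in $I$ is a
value $a$ with $S(a,\dots,a)\in I$ for all $S\in\Sch$.

Logarithms are to base~$2$ unless written $\ln$. Constants in asymptotic notation
may depend on the schema, on the arity of the examples and, in statements about
a fixed target, on that target.

\subsection{PAC Learning}

Given a target CQ $q_T$ and a distribution $P$ over examples of the same arity,
the \emph{error} of a CQ $q$ is the probability that $q$ and $q_T$ label an
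example drawn from $P$ differently.

\begin{definition}
The \emph{sample size} $m_\Alg(q_T,s,\epsilon,\delta)$ of a fitting algorithm
$\Alg$ is the least $m$ with the following property. For every distribution $P$
over examples of size at most $s$ and every $m'\geq m$, if $\Alg$ receives $m'$
independent draws from $P$ labeled by $q_T$, then with probability at least
$1-\delta$ its output has error at most~$\epsilon$.
\end{definition}

If $\Alg$ is sample-efficient in the sense of~\cite{source}, then $m_\Alg$ is
bounded by a polynomial in $s$, $1/\epsilon$, $1/\delta$ and the number of atoms
of $q_T$. Our lower bounds all end with the following standard sampling argument.
The constant $0.99$ can be replaced by any other constant below~$1$.

\begin{lemma}\label{lem:sampling}
There are absolute constants $c,h_0>0$ such that the following holds for
$\eta\in\{\frac12,1\}$. Let $F$ and $H$ be disjoint finite sets of examples of
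size at most $s$, with $1\leq|F|\leq4$ and $|H|\geq h_0$. Suppose that for every
$H'\subseteq H$, every output of $\Alg$ on $F\cup H'$, labeled by $q_T$,
misclassifies at least $\eta|H|-|H'|$ members of $H$. Then
$m_\Alg(q_T,s,\epsilon,\delta)>c|H|/\epsilon$ for all $\epsilon\leq0.99\eta$ and
$\delta\leq\frac12$.
\end{lemma}

\begin{proof}
Put $\theta=\sqrt{0.99}$, $c=\theta(1-\theta)/16$ and
$\gamma=\epsilon/(\theta\eta)\leq\theta$. Let $P$ spread mass $\gamma$ uniformly
over $H$ and mass $1-\gamma$ uniformly over $F$. Draw
$m=\lfloor c|H|/\epsilon\rfloor$ examples.

The expected number of draws from $H$ is $\gamma m\leq(1-\theta)\eta|H|/4$. By
Markov's inequality, there are fewer than $(1-\theta)\eta|H|$ such draws with
probability at least $\frac34$. The probability of missing some member of $F$ is
at most $4\exp(-(1-\theta)m/4)$, which is below $\frac14$ if $h_0$ is large
enough. So with probability greater than $\frac12$, the output misclassifies more
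than $\theta\eta|H|$ members of $H$. Its error then exceeds
$\gamma\theta\eta=\epsilon$.
\end{proof}

\subsection{Extremal Fittings}

A CQ $q$ that fits $E$ is \emph{most-specific} if $q\subseteq q'$ for all fitting
CQs $q'$, and \emph{strongly most-general} if $q'\subseteq q$ for all fitting CQs
$q'$. A most-specific fitting exists as soon as any CQ fits. A strongly
most-general one need not exist, but its existence is decidable and it can be
computed~\cite{extremal}.

A \emph{most-specific fitting algorithm} always returns a most-specific fitting.
A \emph{most-general fitting algorithm} returns a strongly most-general fitting
whenever there is one, and any fitting CQ otherwise. As noted in~\cite{source},
this covers algorithms that return a weakly most-general fitting, or a member of
a minimal basis of most-general fittings, whenever these exist.

Let $F$ be a finite set of examples. An example $D$ is a \emph{dual} of an example
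$T$ \emph{relative to} $F$ if every example $e$ that maps to all members of $F$
satisfies
\[
  e\to D \quad\text{if and only if}\quad T\not\to e.
\]
In the terms of~\cite{extremal}, $(\{T\},\{D\})$ is a homomorphism duality relative
to the product of~$F$. For the ``only if'' direction it suffices that
$T\not\to D$. The next lemma isolates the way in which duals are used
in~\cite{sat,source}.

\begin{lemma}\label{lem:duals}
Let $q_T$ be a Boolean or unary CQ and $F$ a finite set of positive examples for
it. Let $T_1,\dots,T_N$ be examples with $T_i\to e_{q_T}$ and $T_i\not\to T_j$ for
$i\neq j$, and let $D_i$ be a dual of $T_i$ relative to $F$. Then the $D_i$ are
distinct negative examples for $q_T$.

Moreover, let $E$ be labeled by $q_T$, with $F\subseteq E^+$ and
$\emptyset\neq E^-\subseteq\{D_1,\dots,D_N\}$. Then $E$ has a strongly
most-general fitting, and it misclassifies every $D_j\notin E^-$.
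\end{lemma}

\begin{proof}
Each $T_i$ maps to all positive examples for $q_T$. Duality therefore gives
$T_i\not\to D_i$, and $T_i\to D_j$ for $i\neq j$. This implies the first claim.

Let $q$ be the conjunction of those $T_i$ with $D_i\in E^-$, where the conjuncts
share only the answer variable, if any. By the above, $q$ fits $E$ and every
$D_j\notin E^-$ is positive for~$q$. If $q'$ fits $E$, then $e_{q'}$ maps to all
members of $F$ and to no $D_i\in E^-$. Hence $T_i\to e_{q'}$ for all these $i$,
that is, $q'\subseteq q$.
\end{proof}

\section{Memorization Bounds the Sample Size of All Fittings}

We first count examples up to isomorphism. Dividing the number of instances on
$n$ values by $n!$ does not give an upper bound, since an instance may have many
automorphisms. We use a spanning forest instead.

\begin{lemma}\label{lem:count}
Over a schema of maximum arity $r\geq2$, there are at most $2^{O(s)}M_r(s)$
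isomorphism types of examples of a given arity and of size at most $s$.
\end{lemma}

\begin{proof}
An instance with $t<s$ facts is determined, up to isomorphism, by $t$ and its
disjoint union with $s-t$ copies of a fixed fact. The number $n$ of values is at
most $rs$, and there are polynomially many choices for the distinguished tuple.
It thus suffices to count instances with exactly $s$ facts and a given number
$n\leq rs$ of values.

Choose a spanning tree in each component of the Gaifman graph. There are at most
$4^n$ forests on $n$ vertices up to isomorphism. So we may assume that the values
are $1,\dots,n$ and that the forest is one of at most $4^n$ fixed ones. Call a
possible fact \emph{cheap} if it contains both ends of a forest edge or uses only
one value. For some constant $C$, there are at most $Cn^r$ possible facts, and at
most $Cn^{r-1}$ of them are cheap. Every value occurs in a cheap fact of the
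instance, which therefore has at least $p=\lceil n/r\rceil$ cheap facts. The
number of instances is hence at most
\[
  4^n\cdot\frac{(Cn^{r-1})^p}{p!}\cdot\frac{(Cn^r)^{s-p}}{(s-p)!}
  \;\leq\; 2^{O(s)}\,\frac{n^{rs-n/r}}{s^s},
\]
where we used $p!\,(s-p)!\geq s!/2^s\geq 2^{-O(s)}s^s$.

It remains to show $n^{rs-n/r}\leq2^{O(s)}(s/\log s)^{rs}$. This is clear for
$n\leq s/\log s$. Otherwise, write $n=xs/\log s$ with $x>1$. For large $s$ we have
$\log n\geq\frac12\log s$, and so
\[
  n^{rs-n/r}\leq(s/\log s)^{rs}\bigl(x^r2^{-x/(2r)}\bigr)^s .
\]
The function $x^r2^{-x/(2r)}$ is bounded for $x>1$.
\end{proof}

\begin{theorem}\label{thm:upper}
Over a schema of maximum arity $r\geq2$, every fitting algorithm $\Alg$ and every
target $q_T$ satisfy
$m_\Alg(q_T,s,\epsilon,\delta)\leq\bigl(2^{O(s)}M_r(s)+\ln\frac1\delta\bigr)/\epsilon$.
The hidden constant depends only on the schema and the arity of $q_T$.
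\end{theorem}

\begin{proof}
Let $N$ be the number of isomorphism types in Lemma~\ref{lem:count}. CQs induce at
most $2^N$ labelings of the examples of size at most $s$. The probability that
some labeling with error above $\epsilon$ agrees with $q_T$ on $m$ draws is at
most $2^N\exp(-\epsilon m)$. This is at most $\delta$ once
$m\geq(N+\ln\frac1\delta)/\epsilon$.
\end{proof}

\section{Most-General Fittings Attain the Memorization Bound}\label{sec:general}

In this section, we use a binary symbol $R$ and unary symbols $A$ and $B$. We
refer to $R$-facts as \emph{edges} and to $A$ and $B$ as \emph{labels}.

By Lemma~\ref{lem:duals}, we need about $M_2(s)$ incomparable queries with duals
of size at most $s$. The duals of labeled paths in~\cite{source} have fresh values
for every position of the path, and there are only $2^{O(s)}$ paths of length
at most~$s$. We need duals that are \emph{smaller} than their paths. Our dual is
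an automaton that stores a lookup table, using a single edge for each entry of
almost $\log s$ bits. The path spells out all entries in turn.

The positive examples must prescribe the order of the lookups, although they too
are smaller than the path. For this we use the familiar fact that a product of
cycles with coprime periods contains a long cycle; see~\cite{nonefficient} for
its use in the context of fitting.

Consider words over $\{A,B,*\}$, where the letters stand for the label sets
$\{A\}$, $\{B\}$ and $\{A,B\}$. For a word $v=v_1\cdots v_m$, the unary example
$\Path(v)$ has values $0,\dots,m$ and root $0$. For $1\leq t\leq m$, it has the
edge $R(t-1,t)$ and the labels $v_t$ at $t$. The example $\Cyc(v)$ is obtained by
identifying $m$ with $0$ and adding $R(o,o)$, $A(o)$ and $B(o)$ for a fresh
value~$o$. The value $o$ is needed only for Theorem~\ref{thm:both}.

Let $k\geq3$ be odd, let $\kappa=1+\lceil\log k\rceil$, and let $\lambda>\kappa$.
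Put
\[
  n=2^\lambda,\qquad \mu=\lambda-\kappa,\qquad \ell=nk-1 .
\]
Let the \emph{addresses} $x_0,\dots,x_{n-1}$ enumerate $\{A,B\}^\lambda$. Choose
distinct \emph{keys} $a_0,\dots,a_{k-1}\in\{A,B\}^\kappa$ such that $a_{k-1}$ is
the only key that begins with $B$. Extend the notation by $x_b=x_{b\bmod n}$ and
$a_b=a_{b\bmod k}$. Since $n$ and $k$ are coprime, the pairs $(x_b,a_b)$ with
$0\leq b\leq\ell$ are distinct. Note that $a_\ell=a_{k-1}$. Our positive examples
are
\[
  C_1=\Cyc(x_0\,{*}^\lambda\cdots x_{n-1}\,{*}^\lambda),\qquad
  C_2=\Cyc({*}^\lambda a_0\,{*}^\mu\cdots{*}^\lambda a_{k-1}\,{*}^\mu).
\]
A \emph{table} is a sequence $f=(y_0,\dots,y_{\ell-1})$ of words in $\{A,B\}^\mu$.
Define
\begin{align*}
  u&=x_0a_0\,{*}^\mu\;\,x_1a_1\,{*}^\mu\;\cdots\;x_{\ell-1}a_{\ell-1}\,{*}^\mu\;\,x_\ell B,\\
  w^f&=x_0a_0y_0\;\,x_1a_1y_1\;\cdots\;x_{\ell-1}a_{\ell-1}y_{\ell-1}\;\,x_\ell B.
\end{align*}
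Both words have length $L=2\lambda\ell+\lambda+1<2\lambda nk$. If we repeat the
words that define $C_1$ and $C_2$ periodically and intersect them position by
position, then the first $L$ letters of the result form $u$. In particular,
$\Path(w^f)\to\Path(u)\to C_i$ for $i=1,2$.

\begin{lemma}\label{lem:table}
For every table $f$, the example $\Path(w^f)$ has a dual $D_f$ relative to
$\{C_1,C_2\}$ of size at most $n(k+32)$.
\end{lemma}

\begin{proof}
Write $w=w^f$, and let $\sigma,\tau$ range over $\{A,B\}$. The example $D_f$ has
the following $4n$ values, where $v$ ranges over the words over $\{A,B\}$ with
$1\leq|v|\leq\lambda$:
\begin{itemize}
\item $\pre(v)$, labeled with the last letter of $v$;
\item $\suf(v)$, labeled with the first letter of $v$ if $|v|>\mu$, and with both
  $A$ and $B$ if $|v|\leq\mu$;
\item $\tp(X)$ for $X\subseteq\{A,B\}$, with label set $X$.
\end{itemize}
The root is $\suf(A)$. The edges are:
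\begin{enumerate}[label=(E\arabic*)]
\item from $\suf(\sigma)$ to $\pre(\tau)$ and, for $1\leq|v|<\lambda$, from
  $\pre(v)$ to $\pre(v\sigma)$ and from $\suf(\sigma v)$ to $\suf(v)$;
\item from $\pre(x_b)$ to $\suf(a_by_b)$, for $0\leq b<\ell$;
\item from $\suf(v)$ to $\tp(\{A,B\}\setminus\{\tau\})$ if $2\leq|v|\leq\mu+1$ and
  $\tau$ is the second letter of~$v$, and from all other values $\suf(v)$ and all
  values $\pre(v)$ to $\tp(\emptyset)$;
\item from each $\tp(X)$ to every value.
\end{enumerate}
There are at most $8n$ unary facts, and the four groups contain at most $4n$,
$nk$, $4n$ and $16n$ edges. This gives the size bound.

\medskip
We show that $\Path(w)\not\to D_f$. A homomorphism would be a directed walk from
the root whose $t$-th step ends in a value with label $w_t$. Such a walk never
visits $\tp(\emptyset)$. Suppose that it is at some $\suf(\sigma)$ just before
reading $x_b$, as is the case for $b=0$. Reading $x_b$ then forces it to
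$\pre(x_b)$. The next step leads to $\suf(a_{b'}y_{b'})$ for some $b'<\ell$ with
$x_{b'}=x_b$.

First let $b<\ell$. While reading $a_b$, the walk has to visit $\suf(v)$ for the
$\kappa$ longest suffixes $v$ of $a_{b'}y_{b'}$. Their labels spell $a_{b'}$. Hence
$a_{b'}=a_b$ and thus $b'=b$. While the walk reads $y_b$, each available
(E3)-edge leads to a value that lacks the next letter. So the walk follows
(E1)-edges, and it is again at some $\suf(\sigma)$ just before reading $x_{b+1}$.

By induction we reach $b=\ell$. Now $b'\neq\ell$ and $x_{b'}=x_\ell$ imply
$a_{b'}\neq a_{k-1}$. So $\suf(a_{b'}y_{b'})$ is labeled only with $A$, whereas the
last letter of $w$ is $B$. This is a contradiction.

\medskip
For the other direction of the duality, consider the directed walk
$d_0,\dots,d_{L-1}$ in $D_f$ defined as follows. It starts at the root. For each
$b<\ell$ in turn, it visits $\pre(v)$ for the nonempty prefixes $v$ of $x_b$, and
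then $\suf(v)$ for the nonempty suffixes $v$ of $a_by_b$. Finally, it visits
$\pre(v)$ for the nonempty prefixes $v$ of $x_\ell$. Then
\begin{enumerate}[label=(\roman*)]
\item $d_0$ has both labels, and $d_t$ has label set $u_t$ for $1\leq t<L$;
\item $d_{t-1}$ has an edge to $\tp(u_t\setminus w_t)$ for $1\leq t\leq L$.
\end{enumerate}
For (ii), note that $u_t={*}$ exactly if $d_{t-1}=\suf(v)$ with
$2\leq|v|\leq\mu+1$, and that $w_t$ is then the second letter of $v$. In all other
cases $u_t=w_t$.

Let $e=(I,c_0)$ map to $C_1$ and $C_2$, and assume $\Path(w)\not\to e$. For
$0\leq t\leq L$, say that a value $c$ has \emph{depth} $t$ if a directed walk of
length $t$ leads from $c_0$ to $c$. The images of such a value in $C_1$ and $C_2$
determine $t$ modulo $2\lambda n$ and modulo $2\lambda k$, hence modulo
$2\lambda nk>L$. So every value has at most one depth. Furthermore, a value of
depth $t\geq1$ has only labels from $u_t$.

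We say that $c_0$ is \emph{active at time} $0$. For $1\leq t\leq L$, a value is
\emph{active at time} $t$ if it has label $w_t$ and a predecessor that is active
at time $t-1$. A value that is active at time $t$ has depth $t$. By assumption, no
value is active at time $L$. Define
\[
  g(c)=\begin{cases}
    d_t & \text{if $c$ is active at time $t$,}\\
    \tp(u_t\setminus w_t) & \text{if $c$ is never active and has a predecessor active at time $t-1$,}\\
    \tp(\{A,B\}) & \text{otherwise.}
  \end{cases}
\]
In the first two cases $t$ is the depth of $c$, so $g$ is well defined. It maps
root to root. It preserves labels: in the first case by (i), and in the second
case because $c$ has only labels from $u_t$ and lacks $w_t$.

Now let $R(c,c')\in I$. If $c$ is never active, then (E4) provides the edge from
$g(c)$ to $g(c')$. If $c$ is active at time $t-1$, then $t\leq L$ and $c'$ has
depth $t$. Either $c'$ is active at time $t$, so that $t<L$ and $g(c')=d_t$, or
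$g(c')=\tp(u_t\setminus w_t)$. In both cases $g(c')$ is a successor of
$g(c)=d_{t-1}$, in the second case by (ii). Hence $e\to D_f$.
\end{proof}

We now choose the parameters so that almost all facts of $D_f$ are table entries.

\begin{theorem}\label{thm:general}
Let the schema contain a binary and two unary symbols. For all sufficiently large
$s$, there is a path-shaped unary CQ $q_T$ with $O(s\log s)$ atoms such that every
most-general fitting algorithm $\Alg$ satisfies
\[
  m_\Alg(q_T,s,\epsilon,\delta)\geq 2^{-O(s)}M_2(s)/\epsilon
  \qquad\text{for all }\epsilon\leq0.99\text{ and }\delta\leq\tfrac12 .
\]
\end{theorem}

\begin{proof}
Let $n=2^\lambda$ be the largest power of two with $n\leq s/(8\log s)$, and let $k$
be the largest odd number with $n(k+32)\leq s$. Then $n=\Theta(s/\log s)$,
$k=\Theta(\log s)$, and
\[
  \ell\geq s-O(s/\log s),\qquad \mu\geq\log s-2\log\log s-O(1).
\]
Every $D_f$ has size at most $s$. For large $s$, so do $C_1$ and $C_2$, whose
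sizes are at most $6\lambda n+3\leq\frac34s+3$ and $6\lambda k+3=O(\log^2s)$. The
number of tables is
\[
  2^{\mu\ell}\geq2^{s\log s-2s\log\log s-O(s)}=2^{-O(s)}M_2(s).
\]

Let $q_T$ be $\Path(u)$, read as a CQ. It has at most $3L=O(s\log s)$ atoms, and
$C_1$ and $C_2$ are positive for it. A homomorphism from $\Path(w^f)$ to
$\Path(w^{f'})$ must be the identity, which forces $f=f'$. So
Lemma~\ref{lem:duals} applies to the examples $\Path(w^f)$ and their duals $D_f$
relative to $\{C_1,C_2\}$.

Let $F$ consist of $C_1$, $C_2$ and one of the $D_f$, and let $H$ consist of the
other $D_f$. By Lemma~\ref{lem:duals}, for every $H'\subseteq H$ the output of
$\Alg$ on $F\cup H'$ misclassifies all of $H\setminus H'$. Now apply
Lemma~\ref{lem:sampling} with $\eta=1$.
\end{proof}

\section{Most-General Fittings Fail on Fixed Targets}

In Theorem~\ref{thm:general}, as in~\cite{sat,source}, the target is at least as
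long as the paths whose duals are used. With a fixed target we use paths that
fold back and forth. Throughout this section, the schema consists of one binary
symbol $R$ and all CQs are Boolean, so examples are digraphs.

Let $\vec P_h$ be the directed path with $h$ edges. An \emph{oriented walk} may
traverse edges in either direction. Its \emph{net length} is the number of forward
steps minus the number of backward steps. It is well known that $G\to\vec P_h$ if
and only if $G$ has no oriented walk of net length $h+1$. For the ``if''
direction, map each vertex to the largest net length of a walk that ends in it.

Duals of oriented trees can be exponentially large~\cite{short}. Guzm\'an-Pro and
Hern\'andez-Cruz found duals of linear size for all trees that map to
$\vec P_3$~\cite{guzman}, but any two of these trees are comparable. We show that
with one more level, there are exponentially many incomparable trees with small
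duals. As in the constructions of~\cite{nesetril,caterpillar}, a vertex of the dual
records which parts of the tree can be mapped to it. The point is that few such
records occur.

\begin{lemma}\label{lem:fold}
Fix a digraph $J\not\to\vec P_3$. For every $n\geq1$ there are $2^n$ oriented trees
that map to $J$, none of which maps to another, and each of which has a dual
relative to $\{J\}$ of size $O(n^2)$. If $J\to\vec P_4$, then size $O(n)$ suffices.
\end{lemma}

\begin{proof}
A shortest oriented walk of net length $4$ in $J$ yields an oriented path
$\pi\to J$. Call the net length from the first vertex of $\pi$ to a vertex its
\emph{height}. By minimality, all vertices other than the two ends have height
$1$, $2$ or $3$. The last visit to height~$1$ before the first visit to height~$3$
is followed by a vertex $z$ of height $2$ that has both a predecessor and a
successor. Cut $\pi$ at $z$ into an initial part $\alpha$ and a final part $\beta$.

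For $w\in\{\up,\dn\}^n$, define a tree $T_w$ as follows. Its \emph{spine} is an
oriented path that consists of a copy of $\alpha$ ending in $x_0$, the path
$x_0,y_1,x_1,\dots,y_n,x_n$, and a copy of $\beta$ starting in $x_n$. Both edges at
$y_i$ point to $y_i$ if $w_i=\up$, and away from $y_i$ if $w_i=\dn$. In addition,
each $x_i$ gets a fresh predecessor and a fresh successor.

Sending all $x_i$ to $z$ gives $T_w\to\pi\to J$. With heights defined as in $\pi$,
the ends of the spine are the only vertices of heights $0$ and $4$. A homomorphism
$T_w\to T_{w'}$ preserves differences of heights, so it maps the ends to the
corresponding ends. The two spines have equal length and $T_{w'}$ is a tree. Hence
the spine is mapped bijectively onto the spine, and $w=w'$.

\medskip\noindent\emph{The dual.}
Fix $w$ and consider any digraph $G$ with $T_w\not\to G$. The \emph{kind} of a
vertex is \emph{source}, \emph{sink} or \emph{inner}, the last meaning that it has
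both a predecessor and a successor. A vertex $v$ \emph{realizes} a spine vertex $t$
if the part of the spine up to $t$ has a homomorphism to $G$ that sends $t$ to $v$
and every $x_i$ in this part to an inner vertex. No vertex realizes the last spine
vertex, as this would give $T_w\to G$. The \emph{type} of $v$ consists of its kind
and the set of spine vertices that it realizes.

Let $D_w$ have an edge from one type to another if some edge of some such $G$ has
endpoints of these types, in this order. Clearly $G\to D_w$ for all these $G$.

Suppose that $h\colon T_w\to D_w$ is a homomorphism. Each $h(x_i)$ has a
predecessor and a successor, so it is of kind inner. We show by induction along
the spine that the type $h(t)$ contains~$t$. The first spine vertex is realized by
every vertex. If $t'$ follows $t$, then the edge between $h(t)$ and $h(t')$ stems
from an edge between vertices $v$ and $v'$ of these types in some $G$. Here $v$
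realizes $t$, and $v'$ is inner if $t'$ is some $x_i$. So $v'$ realizes $t'$. At the
last spine vertex we obtain a contradiction. Hence $D_w$ is a dual of $T_w$.

\medskip\noindent\emph{Its size.}
Let $\rho(v)$ be the least $i$ such that $v$ realizes $x_i$, with
$\min\emptyset=\infty$. A vertex that realizes $x_{i-1}$ is inner. It thus also
realizes $x_i$, by stepping to a neighbor and back. So $v$ realizes exactly the
$x_i$ with $i\geq\rho(v)$.

If $w_i=\up$, then $v$ realizes $y_i$ if and only if it has a predecessor $v'$ with
$\rho(v')<i$. The set of these $i$ is therefore determined by its minimum
$\rho_\up(v)$. Define $\rho_\dn(v)$ in the same way for the positions with
$w_i=\dn$, where successors take the place of predecessors. Since $\alpha$ and
$\beta$ are fixed, a type is determined by $\rho$, $\rho_\up$, $\rho_\dn$ and $O(1)$
further bits. We claim:
\begin{equation}\label{eq:inner}
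  \text{if $R(v,v')\in G$ and $v,v'$ are inner, then $\rho(v)=\infty$ and $\rho(v')=0$.}
  \tag{$*$}
\end{equation}
Indeed, such an edge is the middle edge of a directed walk of length $3$. The path
$\alpha$ has heights in $\{0,\dots,3\}$, so it maps into this walk with
$x_0\mapsto v'$. Thus $\rho(v')=0$. The path $\beta$ has heights in
$\{1,\dots,4\}$, so it maps into the walk with $x_n\mapsto v$. Thus $v$ does not
realize $x_n$, which means $\rho(v)=\infty$.

Define the \emph{index} of $v$ to be $\rho(v)$ if $v$ is inner, $\rho_\up(v)$ if $v$
is a sink, and $\rho_\dn(v)$ if $v$ is a source. For sinks and sources, the other
two parameters are $\infty$. For inner $v$, \eqref{eq:inner} shows that
$\rho_\up(v)=\infty$ and that $\rho_\dn(v)$ is $\infty$ or the first position of
$\dn$ in $w$. So each of the $n+2$ possible indices occurs with only $O(1)$ types.
It follows that $D_w$ has $O(n)$ vertices and $O(n^2)$ edges.

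Only $O(n)$ of these edges have an inner endpoint. For two inner endpoints, this
follows from~\eqref{eq:inner}. Consider an edge from an inner vertex $v$ to a sink
$v'$. If $v'$ realizes $y_i$ with $w_i=\up$, then $v$ realizes $x_i$. Hence
$\rho(v)\leq\rho_\up(v')$. Conversely, $v'$ realizes every $y_i$ with $w_i=\up$ and
$i>\rho(v)$. So $\rho_\up(v')$ equals $\rho(v)$ or $\min\{i>\rho(v)\mid w_i=\up\}$,
and the index of $v$ leaves at most two choices for the index of $v'$. Edges from a
source to an inner vertex are symmetric.

\medskip\noindent\emph{The case $J\to\vec P_4$.}
Now we only need to consider digraphs $G$ with $T_w\not\to G$ that come with a
homomorphism to $\vec P_4$. It assigns to each vertex a \emph{level} in
$\{0,\dots,4\}$. The \emph{reduced type} of $v$ consists of its level, its kind, and
those spine vertices realized by $v$ whose height equals the level of $v$. Define
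$D'_w$ like $D_w$, using reduced types. All the digraphs considered map to $D'_w$.
Since levels increase by one along the edges of $D'_w$, a homomorphism
$T_w\to D'_w$ would send vertices of height $j$ to level $j$. The induction above
therefore applies unchanged and shows $T_w\not\to D'_w$.

A reduced type is determined by a type and a level, so again $O(n)$ edges have an
inner endpoint. The $y_i$ realized by a source have height $1$, and those realized
by a sink have height $3$. Thus there are only $O(1)$ reduced types of sources
outside level $1$ and of sinks outside level $3$. No edge joins levels $1$ and $3$.
So every edge from a source to a sink has one of these $O(1)$ reduced types as an
endpoint, and $D'_w$ has $O(n)$ edges in total.
\end{proof}

\begin{theorem}\label{thm:fixed}
Fix a Boolean CQ $q_T$ over a single binary symbol.
\begin{enumerate}
\item If $I_{q_T}\not\to\vec P_3$, then every most-general fitting algorithm $\Alg$
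  satisfies $m_\Alg(q_T,s,\epsilon,\delta)\geq2^{\Omega(\sqrt s)}/\epsilon$ for all
  sufficiently large $s$, all $\epsilon\leq0.99$ and all $\delta\leq\frac12$. If in
  addition $I_{q_T}\to\vec P_4$, for instance if $I_{q_T}=\vec P_4$, then the bound
  improves to $2^{\Omega(s)}/\epsilon$.
\item If $I_{q_T}\to\vec P_3$, then some most-general fitting algorithm $\Alg$
  satisfies
  $m_\Alg(q_T,s,\epsilon,\delta)=O(\frac1\epsilon\log\frac2{\epsilon\delta})$,
  independently of $s$.
\end{enumerate}
\end{theorem}

\begin{proof}
For Point~1, apply Lemma~\ref{lem:fold} to $J=I_{q_T}$. Choose $n=\Theta(\sqrt s)$,
respectively $n=\Theta(s)$, such that the duals have size at most $s$. Let $F$
consist of $J$ and one dual, and let $H$ consist of the other $2^n-1$ duals. The
bounds follow from Lemma~\ref{lem:duals} and Lemma~\ref{lem:sampling} with
$\eta=1$.

For Point~2, we recall the well-known fact that any two digraphs that map to
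$\vec P_3$ are comparable under $\to$. Let $g\colon G\to\vec P_3$ assign levels
$0,\dots,3$ to a nonempty digraph~$G$. If the largest net length of a walk in $G$
is $h\leq2$, then $G$ is homomorphically equivalent to $\vec P_h$. Otherwise, a
shortest walk of net length $3$ is the image of an oriented path $Z_j$ with
vertices $0,\dots,2j+1$ of heights $0,1,2,1,2,\dots,1,2,3$. Then also $G\to Z_j$:
send level $0$ to $0$, level $3$ to $2j+1$, and any other vertex $v$ to
$\min\{d(v),\,2j-2+g(v)\}$, where $d(v)$ is the undirected distance from $v$ to
level $0$. Finally, $\vec P_1\to\vec P_2\to Z_{j+1}\to Z_j$ for all $j\geq1$.

Let $\Alg$ return a strongly most-general fitting if there is one, and a smallest
fitting CQ otherwise. On a sample labeled by $q_T$, its output $q$ satisfies
$I_q\to I_{q_T}\to\vec P_3$ or has at most as many atoms as $q_T$. CQs of the first
sort form a chain under containment, and up to equivalence there are finitely many
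of the second sort. So all outputs lie in a class of finite VC dimension $d$ that
depends only on $q_T$. By~\cite{blumer}, an algorithm that returns consistent
hypotheses from such a class has sample size
$O(\frac1\epsilon(d\log\frac2\epsilon+\log\frac2\delta))$.
\end{proof}

\section{Most-Specific Fittings Attain the Memorization Bound}

The most-specific fitting is the product of the positive
examples~\cite{extremal}. We therefore look for a large family of instances in
which no member admits a homomorphism from the product of the others.
In~\cite{source}, such a family is built from duals. We instead fix a sparse
skeleton that forces homomorphisms from products to be projections, and add
arbitrary facts to it. The skeleton is based on a theorem of Greenwell and
Lov\'asz. Here $K_n$ is the complete undirected graph on $n$ vertices, so two
tuples are adjacent in $K_n^m$ if they differ in every coordinate.

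\begin{theorem}[\cite{greenwell}]\label{thm:gl}
Let $n\geq3$ and $m\geq1$. Every homomorphism $K_n^m\to K_n$ is the projection to
some coordinate, followed by a permutation of the vertices of $K_n$.
\end{theorem}

In the proof below, we pass from cliques to odd cycles, which have far fewer
edges. That odd cycles have this projectivity property is known, see~\cite{larose}.

\begin{lemma}\label{lem:product}
Fix a schema of maximum arity $r\geq2$, a symbol $R$ of arity $r$, and a constant
$N\geq3$. For all sufficiently large $s$, there is a set $\mathcal X$ of at least
$2^{-O(s)}M_r(s)$ instances of size at most $s-\sqrt s$ such that the product $Y$ of
any nonempty $\mathcal X'\subseteq\mathcal X$ has the following properties:
\begin{enumerate}
\item $Y$ is connected and contains facts $R(a,b,\dots,b)$ and $R(b,a,\dots,a)$ for
  some $a,b$;
\item if $Y\to I$ and $|\adom(I)|<N$, then $I$ has a full loop;
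\item $Y\not\to X$ for all $X\in\mathcal X\setminus\mathcal X'$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $n$ be the least odd number with $n\geq s/\log s$, and let $O_n$ be the
undirected cycle on $0,\dots,n-1$. Let $W$ be the graph obtained from disjoint
copies of $O_n$ and $K_N$ by joining every cycle vertex to every clique vertex. The
\emph{skeleton} $X_\emptyset$ consists of the facts $R(a,b,\dots,b)$ for all ordered
pairs $(a,b)$ of adjacent vertices of $W$, and $S(a,\dots,a)$ for all vertices $a$
and all symbols $S\neq R$. It has $O(n)$ facts.

Let $U$ be the set of facts $R(a_1,\dots,a_r)$ with $a_1<\dots<a_r$ taken from the
independent set $\{2,4,\dots,n-1\}$ of $O_n$. Put
$t=s-\lceil\sqrt s\,\rceil-|X_\emptyset|=s-O(s/\log s)$. For large $s$ we have
$1\leq t\leq|U|$. For each $G\subseteq U$ with $|G|=t$, let
$X_G=X_\emptyset\cup G$. Let $\mathcal X$ contain one instance from each isomorphism
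class of the $X_G$. Since $|U|=\Omega(n^r)$ and $(n+N)!=2^{O(s)}$,
\[
  |\mathcal X|\;\geq\;\frac1{(n+N)!}\binom{|U|}{t}
  \;\geq\;2^{-O(s)}\left(\frac{|U|}{s}\right)^{s-O(s/\log s)}
  \;\geq\;2^{-O(s)}M_r(s).
\]

Call values $a,b$ of an instance \emph{linked} if it contains both $R(a,b,\dots,b)$
and $R(b,a,\dots,a)$. Homomorphisms preserve links. The facts in $U$ create no
links, so the links of each $X_G$ are exactly the edges of $W$. The links of
$Y=X_{G_1}\times\dots\times X_{G_m}$ are then the edges of $W^m$.

Any two vertices of $W$ have a common neighbor in $K_N$. So any two vertices of
$W^m$ have a common neighbor, which gives Point~1. The constant tuples in $Y$ carry
a copy of the skeleton. A homomorphism to an instance with fewer than $N$ values
identifies two clique vertices of this copy, and their common image is a full loop.
This gives Point~2.

For Point~3, let $h\colon Y\to X_G$ be a homomorphism. We show that $X_G$ is
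isomorphic to some $X_{G_i}$. Since $h$ preserves links, it is a homomorphism
$W^m\to W$, and $\varphi(a)=h(a,\dots,a)$ defines an endomorphism of $W$. The graph
$W$ has chromatic number $N+3$, and deleting any vertex lowers this number. Hence
$\varphi$ is surjective, and thus an automorphism. The homomorphism
$g=\varphi^{-1}\circ h$ from $W^m$ to $W$ satisfies $g(a,\dots,a)=a$ for all $a$.

A tuple of cycle vertices is adjacent to $(c,\dots,c)$ for every clique vertex $c$.
Its $g$-image is therefore adjacent to all clique vertices, so it is a cycle vertex.
Thus $g$ restricts to a homomorphism $O_n^m\to O_n$.

Two vertices of $O_n$ are joined by a walk of length exactly $n-2$ if and only if
they are distinct. Indeed, since $n$ is odd, the possible displacements
$-(n-2),-(n-4),\dots,n-2$ represent exactly the nonzero residues modulo $n$. Two
tuples that differ in every coordinate are thus joined by a walk of length $n-2$ in
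$O_n^m$, and so have distinct $g$-images. In other words, the restriction of $g$ is
a homomorphism $K_n^m\to K_n$. By Theorem~\ref{thm:gl} and $g(a,\dots,a)=a$, it is
the projection to some coordinate $i$.

Take any $R(a_1,\dots,a_r)\in G_i$ and combine it with an arbitrary fact from each
$G_j$, $j\neq i$. This gives a fact of $Y$ on tuples of cycle vertices. Its
$h$-image is $R(\varphi(a_1),\dots,\varphi(a_r))$, which therefore lies in $X_G$. As
$\varphi$ also preserves the skeleton, it is a bijective homomorphism from $X_{G_i}$
to $X_G$. The two instances have equally many facts, so $\varphi$ is an isomorphism.
\end{proof}

\begin{theorem}\label{thm:specific}
Fix a schema of maximum arity $r\geq2$ and a CQ $q_T$, of any arity, such that
$I_{q_T}$ has no full loop. For all sufficiently large $s$, every most-specific
fitting algorithm $\Alg$ satisfies
\[
  m_\Alg(q_T,s,\epsilon,\delta)\geq2^{-O(s)}M_r(s)/\epsilon
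  \qquad\text{for all }\epsilon\leq0.99\text{ and }\delta\leq\tfrac12 .
\]
\end{theorem}

\begin{proof}
Let $\mathbf x$ be the answer variables of $q_T$, and take $\mathcal X$ from
Lemma~\ref{lem:product} with $N=|\adom(I_{q_T})|+3$. For $X\in\mathcal X$, the
example $e_X=(I_{q_T}\uplus X,\mathbf x)$ is positive for $q_T$. It has size at most
$s$ if $s$ is large.

Suppose that $\Alg$ receives the examples $e_X$ with $X$ in a nonempty set
$\mathcal X'\subseteq\mathcal X$, and let $Y$ be the product of $\mathcal X'$. The CQ
$q$ with $e_q=(I_{q_T}\uplus Y,\mathbf x)$ fits, so the output of $\Alg$ is contained
in $q$. Let $X\in\mathcal X\setminus\mathcal X'$. By Lemma~\ref{lem:product}, $Y$ is
connected and maps neither to $I_{q_T}$ nor to $X$. So $e_X$ is negative for $q$, and
hence for the output of $\Alg$. Now apply Lemma~\ref{lem:sampling} with $\eta=1$,
letting $F$ consist of one $e_X$ and $H$ of the others.
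\end{proof}

For Boolean targets, the condition in Theorem~\ref{thm:specific} is necessary. A
Boolean CQ with a full loop is contained in every Boolean CQ, so it is itself the
most-specific fitting of every sample that it labels.

Finally, we combine the two constructions. The most-specific fitting errs only on
positive examples, and a strongly most-general fitting only on negative ones. One
of them thus always has error at most $\frac12$. A single distribution can bring
both errors close to this value.

\begin{theorem}\label{thm:both}
Let the schema contain a binary and two unary symbols. Let $\Alg$ be a fitting
algorithm that returns a most-specific or a strongly most-general fitting whenever
both exist. For all sufficiently large $s$, the target $q_T$ from
Theorem~\ref{thm:general} satisfies
\[
  m_\Alg(q_T,s,\epsilon,\delta)\geq2^{-O(s)}M_2(s)/\epsilon
  \qquad\text{for all }\epsilon\leq0.49\text{ and }\delta\leq\tfrac12 .
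\]
\end{theorem}

\begin{proof}
Take $C_1$, $C_2$ and the $D_f$ from the proof of Theorem~\ref{thm:general}, and
$\mathcal X$ from Lemma~\ref{lem:product} for the schema $\{R,A,B\}$ and $N=3$. For
$X\in\mathcal X$, let $e_X$ be obtained from $C_2$ by replacing the three facts on
the value $o$ with a disjoint copy of $X$. This is a positive example for $q_T$ of
size at most $s-\sqrt s+O(\log^2s)\leq s$. Let $F$ consist of $C_1$, $C_2$, one $D_f$
and one $e_X$. Let $H$ consist of equally many of the remaining $D_f$ and of the
remaining $e_X$, with $|H|\geq2^{-O(s)}M_2(s)$.

Consider the input $F\cup H'$ for some $H'\subseteq H$. By Lemma~\ref{lem:duals}, a
strongly most-general fitting exists, and it misclassifies every $D_f$ outside the
input.

Let $Y$ be the product of those $X$ for which $e_X$ is in the input, and let $q$ be
obtained from $q_T$ by adding a disjoint copy of $Y$. Then $q$ fits, because
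$q\subseteq q_T$ and $Y$ maps to each of its factors and to the value $o$ of $C_1$
and $C_2$. By Lemma~\ref{lem:product}, $Y$ is connected and maps to no other member
of $\mathcal X$. It contains a directed cycle of length two, so it does not map to
the long cycle of $C_2$ either. Hence every $e_X$ outside the input is negative for
$q$, and is misclassified by the most-specific fitting.

Whichever of the two fittings $\Alg$ returns, it misclassifies at least
$|H|/2-|H'|$ members of $H$. Lemma~\ref{lem:sampling} with $\eta=\frac12$ completes
the proof.
\end{proof}

\end{document}
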